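# One gossip matrix for every problem: The price of not knowing the task in decentralized learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Vogels, Hendrikx and Jaggi measure a communication topology by its *effective number of neighbors*. This quantity depends on the learning problem, and so does the best choice of gossip weights. We ask how much is lost if the weights on a given network must be fixed before the problem is known. For lazy gossip on a vertex-transitive network, only an absolute constant is lost. One explicit matrix is near-optimal for all problems, and the optimum is determined by the number of workers within each distance. On general networks of $n$ workers, the worst-case loss is $\Theta(\log n/\log\log n)$. Without laziness it becomes polynomial: $\Theta(\Delta^{1/3})$ on vertex-transitive networks of degree $\Delta$. Standard rules do not achieve these guarantees. On a ring of fully connected machines, maximizing the spectral gap can cost a factor $\sqrt n$, and no fixed increasing, strictly convex score of the eigenvalues keeps the loss bounded.

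## 1 Introduction

In decentralized learning, the hardware determines which workers can communicate, and the user decides how much weight each link receives. The classical advice is to maximize the spectral gap of the resulting gossip matrix $W$. Vogels, Hendrikx and Jaggi [1] found that this gap is a poor guide to the performance of decentralized SGD (D-SGD) [3] on identically distributed data. They proposed the effective number of neighbors $n_W(\gamma)$ in its place.

This replaces a number by a curve. The decay parameter $\gamma$ depends on the task and the learning rate, and the curves of different topologies cross. The authors of [1] conclude that the best topology depends on the problem. *How strong can this dependence be?*

The question matters because $\gamma$ is rarely known in advance. In [1], it is fitted after training. It also changes with the learning rate, and an anisotropic objective has a different $\gamma$ in each direction. A user would like one matrix whose curve stays close to the upper envelope of all curves available on the network.

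In this work, we determine how close one can get. We call the best achievable ratio the *price* of the network, and show that it is exactly the competitive ratio for the stationary loss on noisy quadratics (Section 3). We then bound its worst case (Section 4):

| | Vertex-transitive networks | All networks |
|---|---|---|
| Lazy gossip | $\Theta(1)$ | $\Theta(\log n/\log\log n)$ |
| Unrestricted gossip | $\Theta(\Delta^{1/3})$ | $\Delta^{1/3}$, up to a factor $(\log n/\log\log n)^{2/3}$ |

The first entry comes with an explicit matrix and a formula for the whole envelope. Its constants depend on neither the size nor the degree of the network. Finally, we show that the usual ways of choosing weights lose polynomial factors against this matrix (Section 5). The appendix contains all proofs.

## 2 Related work

**Beyond the spectral gap.** The effective number of neighbors was introduced in [1] and related to the spectral dimension in [2]. Takezawa, Koloskova and Stich [4] prove rates for D-SGD that involve $\frac1n\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$. These works analyze a given matrix. We compare all matrices on a given network.

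**Designing gossip weights.** Convex programs can optimize the spectral gap [5, 6], the mean-square deviation from consensus [8], and the total effective resistance [9]. Olesker-Taylor and Zanetti [10] and Kwok, Lau and Tung [11] relate optimally reweighted eigenvalues to vertex expansion. Each of these results concerns one objective at a time. To our knowledge, guarantees for all $\gamma$ at once have not been studied. Mixing optimizers over a geometric grid, as we do on general networks, is a known device in simultaneous optimization [18].

**Volume growth.** Bounding random walks by routing along shortest paths is classical [12, 13]. The closest results to our Theorem 2 are those of Lyons and Oveis Gharan [14] and Tessera and Tointon [15], who bound spectra and escape probabilities on vertex-transitive graphs by volume growth. Their bounds for simple random walk contain degree factors, which we remove by reweighting. We use the spectral embedding of [14], and radial test functions in the manner of Nash-Williams [17]. The idea that one doubling scale controls all larger scales appears, in a much deeper form, in [16].

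## 3 A toy problem: noisy quadratics on a ring of machines

A *network* is a connected graph $G$ with $n\ge2$ workers and maximum degree $\Delta$. A *gossip matrix* on $G$ is a symmetric, nonnegative matrix $W$ with unit row sums, whose off-diagonal entries vanish outside the links of $G$. It is *lazy* if $w_{ii}\ge\frac12$ for all $i$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants.

Let $1=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $W$. For $\gamma\in[0,1)$, the effective number of neighbors of [1] is

$$
n_W(\gamma)=\frac{\tau}{g_W(\gamma)},\qquad\text{where}\quad \tau=\frac1{1-\gamma},\qquad g_W(\gamma)=\frac1n\sum_{i=1}^n\frac{\lambda_i^2}{1-\gamma\lambda_i^2}. \tag{1}
$$

**Definition (Price).** The price of a class $\mathcal W$ of gossip matrices is

$$
\inf_{U\in\mathcal W}\ \sup_{W\in\mathcal W}\ \sup_{0\le\gamma<1}\ \frac{n_W(\gamma)}{n_U(\gamma)}.
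$$

We write $P_{\rm lazy}(G)$ for the class of lazy matrices on $G$, and $P_{\rm all}(G)$ for the class of all gossip matrices on $G$.

To interpret this ratio, let $f(x)=\frac12x^\top Hx$ with $0\prec\eta H\prec2I$. The workers start from a common point and run D-SGD,

$$
x_i^{(t+1)}=\sum_j w_{ij}\big(x_j^{(t)}-\eta(Hx_j^{(t)}+\xi_j^{(t)})\big),
$$

with i.i.d. centered noise of finite variance. Let $\mathrm{Loss}_T(W)=\frac1n\sum_i\mathbb Ef(x_i^{(T)})$.

**Proposition 1.** *Let $P=\sup_\gamma n_W(\gamma)/n_U(\gamma)$, and assume $P\ge1$. For every such problem, learning rate and horizon $T$,*

$$
\mathrm{Loss}_T(U)\le2P\,\mathrm{Loss}_T(W)\qquad\text{and}\qquad \mathrm{Loss}_\infty(U)\le P\,\mathrm{Loss}_\infty(W).
$$

*The factor $P$ in the second inequality cannot be reduced.*

Our running example is a ring of $\ell$ machines with $m$ workers each, where $\ell\ge m\ge3$. Workers in a machine are fully connected, and each is linked to its counterpart in the two adjacent machines. This is the Cartesian product $C_\ell\square K_m$. Let $a$ be the average total weight that a worker gives to its two ring neighbors, and let $b/m$ be the average weight of a link inside a machine.

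At $\tau=m^2$, order $m^2$ effective neighbors are available, but only if both $a$ and $b$ are of constant order (Appendix D). At $\gamma=0$, order $m$ effective neighbors are available, but only if $a\lesssim m^{-1/2}$. These two demands conflict. A lazy matrix always has $n_W(0)\le4$, so this particular conflict disappears in the lazy class. The next section shows that on vertex-transitive networks there is no other.

## 4 Theoretical analysis

We first assume that $G$ is vertex-transitive: its automorphisms can map any worker to any other. Examples are rings, tori, hypercubes, static exponential graphs and rings of machines. Let $V(r)$ be the number of workers within distance $r$ of a given worker, and set

$$
S(\tau)=\sum_{1\le r\le\sqrt\tau}\frac{r}{V(r)}.
$$

Our weights follow traffic. Pick a uniform worker, a uniform destination within distance $r$ of it, and a uniform shortest path between the two. Extend the path to exactly $r$ steps by waiting at the destination, and pick one of these steps uniformly. Define

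$$
(T_r)_{xy}=n\,\Pr[\text{the chosen step goes from }x\text{ to }y].
$$

Let $k\ge0$ be the first integer with $V(2^{k+1})\le16\,V(2^k)$. The *traffic matrix* of $G$ is

$$
U=I-\frac14\big(I-T_{2^{k+1}}\big)-\sum_{j=0}^{k-1}2^{-j-3}\big(I-T_{2^j}\big). \tag{2}
$$

**Theorem 2.** *If $G$ is vertex-transitive, then $U$ is a lazy gossip matrix on $G$, and for every $\gamma\in[0,1)$,*

$$
n_U(\gamma)\ \asymp\ \max_{W\text{ lazy}}n_W(\gamma)\ \asymp\ \frac{\tau}{1+S(\tau)}.
$$

*In particular, $P_{\rm lazy}(G)\lesssim1$.*

The formula ties effective neighbors to real ones. Up to constants, $\tau/S(\tau)$ is the harmonic mean, over times $t\le\tau$, of the number of workers within distance $\sqrt t$. On a ring of machines we have $k=0$, so the weights only require counting two-hop paths.

The guarantee extends to tuned learning rates. Consider the isotropic random quadratics of [1, Section 3], whose noise is multiplicative and has level $\zeta$. Define the rate as $1-\limsup_t\mathrm{Loss}_t^{1/t}$.

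**Corollary 3.** *Let $G$ be vertex-transitive. For every $\zeta$, if some lazy matrix and learning rate achieve a rate $r>0$, then $U$ with a suitable learning rate achieves a rate $\gtrsim r$.*

*Proof sketch (Theorem 2).* The matrix $T_r$ averages well at distance $r$, but we cannot give constant weight to every scale. Below $2^k$, volumes grow so fast that geometrically decreasing weights suffice. At scale $2^k$, nearby balls overlap substantially. This turns a bound on the *average* pair of workers in a ball into a bound on *every* pair. The latter can be chained along paths, so one matrix serves all larger scales. ∎

Without symmetry, different scales can compete for the same worker. Let $J(n)$ be the smallest integer with $J^J\ge n^4$, so that $J(n)\sim4\log n/\log\log n$.

**Theorem 4.** *Every network satisfies $P_{\rm lazy}(G)\lesssim\min(\Delta,J(n))$. Conversely, for every integer $K\ge2$, there is a network with at most $2K^{5K}$ workers and $P_{\rm lazy}(G)\gtrsim K$. The worst price among networks with at most $n$ workers is therefore $\Theta(\log n/\log\log n)$.*

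Up to constants, the lazy class represents sparse communication. The matrices in Theorems 2 and 4 can be thinned to at most $4n$ links at a constant cost. They also compete, within a further factor $O(q)$, with all matrices that use at most $q\ge1$ neighbors per worker on average (Appendix C). Dense averaging changes the answer.

**Theorem 5.** *Let $Q=1$ if $G$ is vertex-transitive, and $Q=\min(\Delta,J(n))$ otherwise.*

1. *$P_{\rm all}(G)\lesssim\Delta^{1/3}Q^{2/3}$.*
2. *For every $\Delta$, some vertex-transitive network of degree $\Delta$ has $P_{\rm all}(G)\gtrsim\Delta^{1/3}$. Moreover, $P_{\rm all}(C_m\square K_m)\gtrsim n^{1/10}$.*
3. *There is a symmetric product $M$ of three gossip matrices on $G$ such that $n_M(\gamma)\gtrsim n_W(\gamma)/Q$ for every gossip matrix $W$ on $G$ and every $\gamma$.*

The polynomial price thus arises because one gossip round has to do two jobs: average the fresh noise widely, and move models across the network. Three fixed rounds per gradient step compete with every tuned single round.

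## 5 Analysis of standard weight rules

We now compare the traffic matrix $U$ with common choices of weights. A matrix $W$ *loses a factor* $X$ if $n_U(\gamma)\gtrsim X\,n_W(\gamma)$ for some $\gamma$. By Proposition 1, its stationary loss is then larger by that factor on some quadratic problem.

**Theorem 6.** *On $C_\ell\square K_m$, for large even $m$:*

1. *The Metropolis–Hastings weights lose a factor $n^{1/4}$ when $\ell=m$.*
2. *Every gossip matrix that maximizes the spectral gap loses a factor $n^{1/2}$ when $\ell=m$. This holds for both $1-\lambda_2$ and $1-\max_{i\ge2}|\lambda_i|$.*
3. *Every gossip matrix that minimizes $\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$ loses a factor $n^{1/5}$ when $\ell=m^4$.*

The third quantity already involves the whole spectrum. One might hope that another function of the eigenvalues does better, but an entire family of such rules fails.

**Theorem 7.** *Let $\varphi:[0,1)\to\mathbb R$ be increasing and strictly convex, and define $\varphi(1)$ by its limit. Along some sequence of rings of machines, every minimizer of $\sum_{i\ge2}\varphi(\lambda_i)$ over lazy matrices loses a factor that tends to infinity.*

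This covers minimizing the total effective resistance and maximizing the weighted number of spanning trees. It also covers maximizing $n_W(\gamma_0)$ for a fixed $\gamma_0$, and minimizing the mean of $1/n_W(\gamma)$ under any fixed prior on $\gamma$.

## 6 Conclusion

The best gossip weights depend on the problem, but for lazy or sparse gossip the dependence is weak. It costs a constant on vertex-transitive networks and less than a logarithm in general. It becomes polynomial when a single round must also average densely. The standard rules can lose polynomial factors even where a universally good matrix exists.

Our results concern static symmetric weights, and our statements about the loss concern quadratics. We have not optimized the constants or tested the traffic matrix in deep learning. It also remains open whether $P_{\rm lazy}(G)$ is at most polylogarithmic in $\Delta$, independently of $n$.

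## Appendix A: Notation and basic estimates

Throughout, $s=1-\gamma=1/\tau$. The Laplacian $L_W=I-W$ has eigenvalues $\mu_i(W)=1-\lambda_i$, in increasing order. For $1\le N\le n$, define

$$
R_W^N(s)=\frac1n\sum_{i=1}^N\frac1{s+\mu_i(W)},\qquad R_W=R_W^n.
$$

Both $g_W$ and $R_W$ are normalized traces of convex functions of $W$, so they are convex in $W$. Averaging $W$ over a group of automorphisms therefore cannot increase them (compare [7]). Lazy matrices are diagonally dominant, and hence positive semidefinite.

**Lemma A.** *Every gossip matrix satisfies*

$$
g_W\ge\frac1n\operatorname{tr}W^2\ge\frac1{\Delta+1},\qquad R_W^N\le\frac{2N}n+8g_W.
$$

*If $W$ is lazy, then $g_W\ge\frac14$ and $\frac1{16}R_W\le g_W\le2R_W$.*

*Proof.* The lower bounds on $g_W$ follow from (1), using Cauchy–Schwarz in each row or $w_{ii}\ge\frac12$. We also have

$$
1-\gamma\lambda^2\le s+2(1-\lambda)\quad(|\lambda|\le1),\qquad 1-\gamma\lambda^2\ge\tfrac12(s+1-\lambda)\quad(0\le\lambda\le1). \tag{3}
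$$

The term $1/(s+1-\lambda)$ is at most $2$ if $\lambda\le\frac12$. Otherwise it is at most $8\lambda^2/(1-\gamma\lambda^2)$, by (3). This bounds $R_W^N$. For lazy $W$, use $2\le8g_W$ and the second part of (3). ∎

## Appendix B: Vertex-transitive networks

Let $B(u,r)$ be the ball of radius $r$ around $u$. Put $c_j=4^j/V(2^j)$ and $q=\lfloor\log_4\tau\rfloor$. Since $V$ is nondecreasing, grouping terms dyadically gives

$$
S(\tau)\asymp\sum_{j=0}^qc_j. \tag{4}
$$

### B.1 A bound for all weights

**Lemma B.** *Every gossip matrix on a vertex-transitive network satisfies $g_W(\gamma)\gtrsim S(\tau)$.*

*Proof.* Lemma A gives $g_W\ge c_0$. We may therefore assume $q\ge1$, and it remains to show $g_W\gtrsim Z:=\sum_{j=1}^qc_j$.

Fix a worker $u$. Let $\phi_j(v)$ be $2-2^{1-j}\operatorname{dist}(u,v)$, clipped to $[0,1]$, and let $\phi=\sum_{j=1}^qc_j\phi_j$. Then $\phi=Z$ on $B(u,1)$, so $(W\phi)_u=Z$.

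Across any link, at most one $\phi_j$ changes. If it does, the change is $2^{1-j}$ and the link lies inside $B(u,2^j)$. The links inside this ball have total weight at most $V(2^j)/2$. Hence

$$
\phi^\top L_W\phi\le\sum_{j=1}^qc_j^2\,4^{1-j}\,\frac{V(2^j)}2=2Z.
$$

Moreover, $\|\phi\|\le\sum_jc_j\sqrt{V(2^j)}=\sum_j2^j\sqrt{c_j}$. Cauchy–Schwarz and $s4^q\le1$ give $s\|\phi\|^2\le\frac43Z$. By (3) and Cauchy–Schwarz again,

$$
\big[W(I-\gamma W^2)^{-1}W\big]_{uu}\ge\big[W(sI+2L_W)^{-1}W\big]_{uu}\ge\frac{(W\phi)_u^2}{\phi^\top(sI+2L_W)\phi}\ge\frac Z6.
$$

Averaging over $u$ gives $g_W\ge Z/6$. ∎

### B.2 The traffic matrix

The law of the random step that defines $T_r$ is invariant under automorphisms. Its starting point is therefore uniform, so $T_r$ has unit row sums. Since all balls of radius $r$ have the same size, reversing the shortest path preserves its law. Thus $T_r$ is symmetric. The coefficients in (2) sum to at most $\frac12$, so $U$ is an invariant lazy gossip matrix.

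Let $\pi(\mu)$ be the fraction of eigenvalues of $L_U$ that are at most $\mu$.

**Lemma C.** *We have $\pi(\mu)\le4/V(2^j)$ in each of the following cases:*

- *$0\le j<k$ and $0\le\mu\le2^{-11}8^{-j}$;*
- *$j\ge k$ and $0\le\mu\le2^{-11}4^{-j}$.*

*Proof.* Let $\Pi$ be the spectral projector of $L_U$ onto $[0,\mu]$. It is invariant, so its diagonal entries all equal $\pi=\pi(\mu)>0$. Define an invariant pseudometric by

$$
D(x,y)=\frac{\|\Pi e_x-\Pi e_y\|}{\sqrt\pi},\qquad\text{so that}\quad D(x,y)^2=2-\frac{2\Pi_{xy}}\pi.
$$

Let $A(r)$ be the average of $D(u,v)^2$ over $v\in B(u,r)$. It does not depend on $u$. If $A(r)\le1$, then $\Pi_{uv}$ averages at least $\pi/2$ over this ball, and

$$
\pi=\sum_v\Pi_{uv}^2\ge V(r)\,\pi^2/4.
$$

It therefore suffices to prove $A(2^j)\le1$.

Set

$$
\mathcal E_r=\frac1n\sum_{x,y}(T_r)_{xy}D(x,y)^2=\frac{2\operatorname{tr}((I-T_r)\Pi)}{\operatorname{tr}\Pi}.
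$$

Cauchy–Schwarz along the random path gives $A(r)\le r^2\mathcal E_r$. By (2),

$$
\frac14\mathcal E_{2^{k+1}}+\sum_{j<k}2^{-j-3}\mathcal E_{2^j}=\frac{2\operatorname{tr}(L_U\Pi)}{\operatorname{tr}\Pi}\le2\mu. \tag{5}
$$

For $j<k$, this yields $A(2^j)\le16\cdot8^j\mu\le1$.

For the second case, let $r_0=2^k$ and $\operatorname{dist}(u,v)\le r_0$. The ball $B(u,r_0)$ lies in both $B(u,2r_0)$ and $B(v,2r_0)$, and it fills at least a sixteenth of each. Average the inequality $D(u,v)^2\le2D(u,z)^2+2D(v,z)^2$ over $z\in B(u,r_0)$. Together with (5), this gives

$$
D(u,v)^2\le64\,A(2r_0)\le64\cdot4r_0^2\cdot8\mu=2^{11}r_0^2\,\mu.
$$

For $j\ge k$, any path of length at most $2^j$ splits into at most $2^{j-k}$ pieces of length at most $r_0$. The triangle inequality gives $D(u,v)^2\le2^{11}4^j\mu\le1$ for all $v\in B(u,2^j)$. ∎

**Lemma D.** *For all $N$ and $s\in(0,1]$, we have $R_U^N(s)\lesssim N/n+S(\tau)$.*

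*Proof.* Write

$$
R_U^N(s)=\int_0^\infty\frac{\min(\pi(\mu),N/n)}{(s+\mu)^2}\,d\mu.
$$

We cover the positive axis by three ranges.

The range $\mu>2^{-11}$ contributes $\lesssim N/n$.

For $j<k$, the choice of $k$ gives $V(2^j)\ge16^jV(1)$. By Lemma C, the interval $2^{-11}(8^{-j-1},8^{-j}]$ contributes $\lesssim8^j/V(2^j)\le2^{-j}/V(1)$. These terms sum to $\lesssim c_0$.

For $j\ge k$, the interval $2^{-11}(4^{-j-1},4^{-j}]$ contributes $\lesssim\min(4^j,4^{-j}\tau^2)/V(2^j)$. This is at most $c_j$ for $j\le q$, and the terms with $j>q$ sum to $\lesssim c_q$. Now apply (4). ∎

*Proof of Theorem 2.* Lemmas A and B give $g_W\gtrsim1+S(\tau)$ for all lazy $W$. Lemmas A and D, with $N=n$, give $g_U\lesssim1+S(\tau)$. ∎

## Appendix C: General networks

### C.1 Upper bound

**Lemma E.** *For every network and every $N$, there is a lazy matrix $U$ such that $R_U^N(s)\le4\min(\Delta,J(n))\,R_W^N(s)$ for all gossip matrices $W$ and all $s\in(0,1]$.*

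*Proof.* Giving weight $1/(2\Delta)$ to every link ensures $L_U\succeq L_W/(2\Delta)$. This achieves the factor $2\Delta$.

Now let $J=J(n)$ and $s_j=J^{-j}$. For $0\le j<J$, let $W_j$ minimize $R_W^N(s_j)$ over all gossip matrices, and set $L_U=\frac1{2J}\sum_jL_{W_j}$. Then $U$ is lazy, and $\mu_i(U)\ge\mu_i(W_j)/(2J)$. For $s\in[s_{j+1},s_j]$ we also have $s\ge s_j/J$, so

$$
R_U^N(s)\le2J\,R_{W_j}^N(s_j)\le2J\,R_W^N(s_j)\le2J\,R_W^N(s). \tag{6}
$$

It remains to treat $s<s_J$, where $s_J\le n^{-4}$. Let $W^\circ$ give weight $1/n$ to every link. A connected unweighted graph has algebraic connectivity at least $n^{-2}$, so $\mu_2(W^\circ)\ge n^{-3}$. The function $sR_U^N(s)$ is nondecreasing. Applying (6) to $W^\circ$ therefore gives

$$
sR_U^N(s)\le2J\,s_JR_{W^\circ}^N(s_J)\le2J\Big(\frac1n+s_Jn^3\Big)\le\frac{4J}n.
$$

Finally, $sR_W^N(s)\ge1/n$ because $\mu_1(W)=0$. ∎

Lemmas A and E, with $N=n$, prove the upper bound of Theorem 4.

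### C.2 Lower bound

Start with one hub. For each level $j=1,\dots,K$, add $m_j=K^{3K-j}$ cliques of size $M_j=K^{3j}$, and join each to the hub by a single link. Then $n\le2K^{5K}$. Put

$$
E_j=m_j^2M_j=K^{6K+j},\qquad s_j=\frac1{Km_jM_j}.
$$

Let $U$ be any lazy matrix. The hub gives total weight at most $1/K$ to some level $j$. The normalized indicators of the cliques at this level are orthonormal. The indicator of a clique whose link has weight $w$ has Rayleigh quotient $w/M_j$ for $L_U$. Applying Jensen's inequality to each vector, and then across cliques, gives

$$
nR_U(s_j)\ge\frac{m_j}{s_j+1/(Km_jM_j)}=\frac{KE_j}2. \tag{7}
$$

We build a competitor $W$ for this $j$. Links inside a level-$i$ clique get weight $1/(4M_i)$. The link from that clique to the hub gets weight

$$
w_i=\frac1{4Km_i}\ \ (i<j),\qquad w_j=\frac1{4m_j},\qquad w_i=0\ \ (i>j).
$$

This matrix is lazy. Delete the hub's row and column from $L_W$. By interlacing, this reduces $\operatorname{tr}(s_jI+L_W)^{-1}$ by at most $1/s_j$. What remains is block diagonal, with one block

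$$
B=\tfrac14\big(I-\mathbf 1\mathbf 1^\top/M_i\big)+w_ie_1e_1^\top
$$

for each clique.

If $w_i>0$, the diagonal entries of $B^{-1}$ are effective resistances to the hub. These are at most $1/w_i+8$, so $\operatorname{tr}(s_jI+B)^{-1}\le M_i(1/w_i+8)$. If $w_i=0$, the trace is at most $1/s_j+4M_i$. Summing,

$$
nR_W(s_j)\le\frac1{s_j}+8n+4E_j+4K\sum_{i<j}E_i+\sum_{i>j}\frac{m_i}{s_j}\le(1+2+4+8+2)E_j.
$$

With (7), we obtain $R_U(s_j)\ge\frac K{34}R_W(s_j)$. Lemma A completes the proof of Theorem 4. ∎

### C.3 Sparse communication

By [19], every weighted graph Laplacian $L$ on $n$ vertices has a reweighted subgraph with at most $4n$ edges whose Laplacian satisfies $L\preceq\tilde L\preceq9L$. For $L=L_U$, the matrix $U'=I-\tilde L/9$ is lazy and has $R_{U'}\le9R_U$. Hence $g_{U'}\lesssim g_U$.

Conversely, suppose that $W$ uses at most $q$ neighbors per worker on average. Cauchy–Schwarz gives $g_W\ge1/(q+1)$, so Lemma A gives $R_W\lesssim q\,g_W$. The lazy matrix $(I+W)/2$ then satisfies $g_{(I+W)/2}\le4R_W\lesssim q\,g_W$.

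## Appendix D: The ring of machines

Average a gossip matrix on $C_\ell\square K_m$ over the symmetries of the two factors. This preserves $a$ and $b$, which satisfy $a+b(1-1/m)\le1$, or $\le\frac12$ in the lazy case. With $\epsilon_k=1-\cos(2\pi k/\ell)$, the averaged Laplacian has the eigenvalues

$$
a\epsilon_k\ \ (\text{once}),\qquad b+a\epsilon_k\ \ (m-1\text{ times}),\qquad k=0,\dots,\ell-1.
$$

Let $\rho_a(x)=\frac1\ell\sum_k(x+a\epsilon_k)^{-1}$. Then

$$
\frac1{\sqrt{x(x+2a)}}\le\rho_a(x)\le\frac1{\sqrt{x(x+2a)}}+\frac1{\ell x}. \tag{8}
$$

Indeed, the left side is the mean of $(x+a(1-\cos\theta))^{-1}$ over the circle. The lower bound holds because this function has nonnegative Fourier coefficients. The upper bound follows by comparing the terms $k\ne0$ with the integral.

**Lemma F.** *At $\gamma=1-m^{-2}$, the traffic matrix has $g_U\lesssim1$, and every gossip matrix has*

$$
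1+g_W\gtrsim\big(\min(a,b)+m^{-2}\big)^{-1/2}.
$$

*Proof.* For $r\le m\le\ell$ we have $V(r)\ge mr$, so $S(m^2)\le1$ and Theorem 2 applies. By convexity, $R_W(s)\ge\frac1m\rho_a(s)+\frac12\rho_a(s+b)$. Insert $s=m^{-2}$, and use (8) and $R_W\le2+8g_W$. ∎

All the design problems below are convex and invariant. The average of any optimizer is therefore an optimizer with the same $a$ and $b$, and it suffices to study averaged matrices.

*Proof of Theorem 6.* (1) The Metropolis–Hastings weights have $a=2/(m+2)$. Lemma F gives the factor $\sqrt m=n^{1/4}$.

(2) The two gaps are $\min(a\epsilon_1,b)$ and $\min(a\epsilon_1,b,2-b-a\max_k\epsilon_k)$. Suppose $b>a\epsilon_1$. For small $\delta>0$, the pair $(a+\delta,b-4\delta)$ is feasible and strictly improves both gaps. An optimizer therefore has $b\le a\epsilon_1\lesssim m^{-2}$. Lemma F gives the factor $m=n^{1/2}$.

(3) The rule is equivalent to minimizing

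$$
\Psi=\frac1n\sum_{i\ge2}\Big(\frac1{1-\lambda_i}+\frac1{1+\lambda_i}\Big).
$$

We have $\Psi\ge A/a$, where $A=\frac1n\sum_{k\ne0}\epsilon_k^{-1}=\frac{\ell^2-1}{6m\ell}\asymp m^3$.

Consider the test point $b=m^{-2}$, $a=1-2b$. Its eigenvalues at frequency $k$ satisfy $1+\lambda\ge b+a(2-\epsilon_k)$. As $\ell$ is even, the numbers $2-\epsilon_k$ are a permutation of the $\epsilon_k$. By (8), the test point has

$$
\Psi\le A/a+2\rho_a(b)\le A+O(m).
$$

An optimizer thus has $A(1/a-1)\lesssim m$, so $b\le2(1-a)\lesssim m^{-2}$. Lemma F gives the factor $m=n^{1/5}$. ∎

*Proof of Theorem 7.* Let $\psi(x)=\varphi(1-x)-\varphi(0)$. This function is nonnegative, decreasing and strictly convex. The rule minimizes

$$
\Psi(a,b)=\frac1{m\ell}\sum_{k\ne0}\psi(a\epsilon_k)+\frac{m-1}{m\ell}\sum_k\psi(b+a\epsilon_k).
$$

Let $\epsilon=1-\cos\Theta$ for a uniform angle $\Theta$, and let $\mathcal I=\int_0^1|\psi'(x)|\sqrt x\,dx$.

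*Case $\mathcal I=\infty$.* Fix $m$, and put $\beta=m^{-2}$, $a_1=\frac12-\beta$ and $a_2=\frac12-\frac\beta2$. If $a\le a_1$, then

$$
\Psi(a,b)-\Psi(a_2,\beta/2)\ge\frac1{m\ell}\sum_{k\ne0}\big[\psi(a_1\epsilon_k)-\psi(a_2\epsilon_k)\big]-\psi(\beta/2).
$$

By Fatou's lemma and Tonelli's theorem, the lower limit of the first term as $\ell\to\infty$ is at least

$$
\frac1m\int_0^1|\psi'(x)|\,\Pr[a_1\epsilon<x<a_2\epsilon]\,dx.
$$

This integral is infinite, since the probability is at least a positive multiple of $\sqrt x$ near zero. For large $\ell$, every minimizer therefore has $a>a_1$, and hence $b\le2\beta$. By Lemma F it loses a factor $m$, and $m$ can be taken arbitrarily large.

*Case $\mathcal I<\infty$.* Take $\ell=m\to\infty$. For fixed $\alpha\in(0,\frac12)$, we have

$$
\mathbb E\psi(\alpha\epsilon)=\int_0^1|\psi'(x)|\Pr[\alpha\epsilon<x]\,dx<\infty,\qquad \Psi(\alpha,\tfrac12-\alpha)\le\frac{\mathbb E\psi(\alpha\epsilon)}m+\psi(\tfrac12-\alpha).
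$$

Letting $m\to\infty$ and then $\alpha\to0$ shows that $\limsup_m\min\Psi\le\psi(\frac12)$.

Suppose that minimizers converge along a subsequence to $(a_*,b_*)$ with $a_*>0$. Then $a_*+b_*\le\frac12$. Fatou's lemma and strict convexity give

$$
\liminf\min\Psi\ge\mathbb E\psi(b_*+a_*\epsilon)>\psi(a_*+b_*)\ge\psi(\tfrac12),
$$

a contradiction. Hence $a\to0$, and Lemma F concludes the proof. ∎

## Appendix E: Unrestricted gossip

This appendix proves Theorem 5.

### E.1 Upper bounds

Let $W_0$ minimize $\operatorname{tr}W^2$ over gossip matrices, let $F=\operatorname{tr}W_0^2\ge1$, and put $N=\min(n,\lfloor16F\rfloor)$. Every competitor $W$ satisfies

$$
g_W\ge F/n\ge1/(\Delta+1). \tag{9}
$$

There is a lazy $U$ with

$$
R_U^N\lesssim Q\,g_W\qquad\text{for all }W\text{ and }\gamma. \tag{10}
$$

On vertex-transitive networks, this follows from (9) and Lemmas B and D. In general, it follows from (9) and Lemmas A and E.

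*Part 1.* Let $M=(1-\alpha)W_0+\alpha U$ with $0<\alpha\le\frac14$. The singular values of $M$ exceed the corresponding ones of $W_0$ by at most $\frac14$. Thus $M$ has at most $N$ eigenvalues of modulus above $\frac12$. We split $g_M$ into three parts.

- Eigenvalues with $|\lambda|\le\frac12$ contribute at most $\frac4{3n}\operatorname{tr}M^2\le\frac83(F/n+\alpha^2)$.
- Eigenvalues below $-\frac12$ are at least $-1+\alpha$, since $U\succeq0$. They contribute at most $N/(\alpha n)$.
- Eigenvalues above $\frac12$ contribute at most $2R_U^N/\alpha$, by (3) and $L_M\succeq\alpha L_U$.

By (9) and (10), $g_M\lesssim(\alpha^2\Delta+Q/\alpha)\,g_W$. Take $\alpha=\frac14(Q/\Delta)^{1/3}$.

*Part 3.* Let $M=W_0UW_0$. Then $0\preceq M\preceq W_0^2$ and $\lambda_i(M)\le\lambda_i(U)$. In particular, $\operatorname{tr}M^2\le\operatorname{tr}M\le F$, and at most $N$ eigenvalues exceed $\frac12$. The same split gives $g_M\le\frac43F/n+2R_U^N\lesssim Q\,g_W$.

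### E.2 Lower bounds

*Part 2.* Every price is at least one, so we may assume $\Delta=m+3$ with $m\ge64$. Take $G=C_\ell\square C_\ell\square K_m$ with $\ell=2^m$. Let $M$ be any gossip matrix, and let $a$ be the average total weight that a worker gives to its four torus neighbors. Put $a_0=m^{-1/3}\le\frac14$.

If $a\ge a_0$, then $g_M(0)\ge a_0^2/4$. Averaging uniformly within machines achieves $g(0)=1/m$. The ratio is at least $m^{1/3}/4$.

If $a<a_0$, take $s=\ell^{-2}$, and average $M$ over the symmetries of the torus and of the clique. Consider the functions that are constant on each machine. At frequency $k\in\{0,\dots,\ell-1\}^2$, their Laplacian eigenvalue is at most $\min(\frac12,\pi^2a_0|k|^2/\ell^2)$. By (3),

$$
g_M\ge\frac1{4m}\sum_k\frac1{1+2\pi^2a_0|k|^2}\gtrsim\frac{\log(\ell\sqrt{a_0})}{ma_0}\gtrsim m^{1/3}.
$$

On the other hand, $V(r)\gtrsim mr^2$ for $r\le\ell$. Hence $S(\ell^2)\lesssim(\log\ell)/m\lesssim1$, and the traffic matrix has $g_U\lesssim1$. The ratio is again $\gtrsim m^{1/3}$.

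That network has exponentially many workers. On the smaller network $C_m\square K_m$, the ratio at $\gamma=0$ is at least $ma^2/2$, which is $\gtrsim m^{1/5}$ if $a\ge m^{-2/5}$. If $a<m^{-2/5}$ and $m$ is large, Lemma F gives a ratio $\gtrsim m^{1/5}$ at $\gamma=1-m^{-2}$. Since $n=m^2$, the price is $\gtrsim n^{1/10}$. ∎

## Appendix F: Quadratic problems

*Proof of Proposition 1.* Let $h_k$ be the eigenvalues of $H$, let $\sigma_k^2$ be the noise variances in the corresponding directions, and put $\gamma_k=(1-\eta h_k)^2$. Unrolling the iteration gives

$$
\mathrm{Loss}_T(W)=f\big((I-\eta H)^Tx^{(0)}\big)+\frac{\eta^2}2\sum_kh_k\sigma_k^2\cdot\frac1n\sum_i\sum_{t=1}^T\gamma_k^{t-1}\lambda_i^{2t}.
$$

The first term does not depend on $W$. For $y\in[0,1]$,

$$
\Big(1-\big(1-\tfrac1T\big)y\Big)\sum_{t=0}^{T-1}y^t=1-y^T+\frac1T\sum_{t=1}^Ty^t\in[1,2].
$$

Taking $y=\gamma_k\lambda_i^2$ shows that the last factor in the loss lies between $g_W((1-\frac1T)\gamma_k)$ and twice this value. As $T\to\infty$, it tends to $g_W(\gamma_k)$. Both inequalities follow. One-dimensional problems realize every $\gamma\in[0,1)$, which proves sharpness. ∎

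*Proof of Corollary 3.* Put $\gamma=(1-\eta)^2$ and $\beta=(\zeta-1)\eta^2$. As in [1, Appendix C], the matrix $E_{ij}=\mathbb E\langle x_i,x_j\rangle$ evolves by

$$
E\mapsto W(\gamma E+\beta\operatorname{diag}E)W.
$$

Starting from a common unit vector, its diagonal satisfies

$$
e_t=\gamma^t\mathbf 1+\beta\sum_{k=1}^t\gamma^{k-1}(W^k\circ W^k)\,e_{t-k},
$$

where $\circ$ is the entrywise product. Let $K_y=\sum_{k\ge1}y^{k-1}W^k\circ W^k$. For $z>0$ with $\gamma z<1$,

$$
\sum_tz^te_t=\frac1{1-\gamma z}\sum_{p\ge0}(\beta zK_{\gamma z})^p\,\mathbf 1.
$$

The matrix $K_y$ is symmetric and nonnegative, so this sum is finite exactly when $\beta z\|K_{\gamma z}\|<1$. Moreover, $\|K_y\|\ge\frac1n\mathbf 1^\top K_y\mathbf 1=g_W(y)$. Equality holds for the invariant matrix $U$, since $K_y$ then has constant row sums.

Suppose that a lazy $W$ achieves a rate $r>0$. From $e_t\ge\gamma^t\mathbf 1$ we get $r\le s=1-\gamma$. Summability at $z=1$ gives $\beta g_W(\gamma)<1$. Since $s\le2\eta$, it follows that

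$$
(\zeta-1)s<4n_W(\gamma)\le4P\,n_U(\gamma),
$$

where $P\ge1$ is the absolute constant from Theorem 2.

Run $U$ with the learning rate $\eta'=s/(8P)$, and take $z=1/(1-\eta')$. The summability condition becomes

$$
\frac{(\zeta-1)\eta'}{n_U(1-\eta')}<1-\eta'.
$$

By (1), $n_U$ is nondecreasing, and $1-\eta'\ge\gamma$. The left side is therefore below $\frac12$, while the right side is at least $\frac78$. Thus $U$ achieves a rate of at least $\eta'\ge r/(8P)$. ∎
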